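\documentclass[preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\usepackage{amsthm, amsmath, natbib, amssymb}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\JS}{{\mathrm{JS}}}
\newcommand{\St}{{\mathrm{S}}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\endlocaldefs
\usepackage[margin=35truemm]{geometry}

\begin{document}
\begin{frontmatter}
\title{An admissible estimator dominating the block James--Stein estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Dominating the Block James--Stein Estimator}

\begin{abstract}
The block James--Stein estimator of a normal mean vector shrinks each block of
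coordinates separately, and its known blockwise improvements remain inadmissible
under quadratic loss. We give a family of explicit generalized Bayes estimators
which are admissible and dominate it, for any number and sizes of blocks. Their
priors are the blockwise Stein prior multiplied by a spherically symmetric
factor, a form of improvement conjectured by Brown and Zhao. One member has the
largest possible asymptotic risk gain, and some members are proper Bayes when
three or more blocks are shrunk. We also show that applying $q$-number shrinkage
to the positive-part block estimator dominates that estimator, and lowers its
risk at the origin from more than the number of blocks to less than $10$.
\end{abstract}
\end{frontmatter}

\section{Introduction and main results}
\label{sec:intro}
Let $X\sim\mathcal{N}_p(\theta,I_p)$ be divided into blocks $X_0,X_1,\dots,X_B$
of dimensions $p_0\geq0$ and $p_1,\dots,p_B\geq3$, where $B\geq1$, and let
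$\theta$ be divided in the same way. Estimators of $\theta$ are compared by the
risk $R(\theta,\delta)=\EE_\theta[\|\delta(X)-\theta\|^2]$. We write
\begin{equation*}
w_b=\|x_b\|^2,\qquad w=\|x\|^2,\qquad r_b=p_b/2-1,\qquad d=p_0+2B.
\end{equation*}

A block shrinkage estimator keeps $X_0$ as it is and estimates $\theta_b$ by
\begin{equation}\label{block}
\Bigl(1-\frac{\phi_b(\|X_b\|^2)}{\|X_b\|^2}\Bigr)X_b,\qquad b=1,\dots,B.
\end{equation}
The choice $\phi_b=p_b-2$ of \cite{James-Stein-1961} gives the block
James--Stein estimator $\hat\theta_\JS$, and $\phi_b(z)=\min(z,p_b-2)$ gives its
positive-part version $\hat\theta_\JS^+$. The blocks may be wavelet resolution
levels, or the main effects and interactions in a balanced analysis of variance.
The case $p_0=B=1$ is, after a rotation, Lindley's estimator which shrinks
toward the grand mean. \cite{Maruyama-Takemura-2026} proposed for use in
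\eqref{block} a smooth rule, based on the $q$-number $[n]_q=(q^n-1)/(q-1)$,
which dominates the James--Stein estimator and never sets a block to zero.
Another rule with these properties is
\begin{equation}\label{phiS}
\phi_{\St,b}(z)=z\,\frac{\int_0^1u^{r_b}e^{-uz/2}\rd u}
{\int_0^1u^{r_b-1}e^{-uz/2}\rd u},
\end{equation}
whose dominance is due to \cite{Kubokawa-1991}. We denote the block estimator
based on \eqref{phiS} by $\hat\theta_\St$. It is generalized Bayes under the
blockwise Stein prior $\pi_\St(\theta)=\prod_{b=1}^B\|\theta_b\|^{2-p_b}$.

For a single block, that is for $d=2$, the estimator $\hat\theta_\St$ is
admissible. For $d\geq3$, however, \cite{Brown-Zhao-2009} found that a Stein
phenomenon occurs again between the blocks. Indeed, Stein's identity shows that
subtracting $(d-2)X/\|X\|^2$ lowers the risk of each of the estimators above.
The corrected estimators are singular at the origin and are themselves
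inadmissible. Brown and Zhao conjectured that $\pi_\St$ can be improved by
multiplying it by a Stein-type shrinkage prior.
\cite{Matsuda-Komaki-Strawderman-2023} studied the factor $\|\theta\|^{-\gamma}$
and proved an improvement in the asymptotic sense, as the sample size tends to
infinity. To our knowledge, no explicit admissible estimator dominating
$\hat\theta_\JS$ has been given for $d\geq3$.

In this paper we construct such estimators for every block structure. For
$a>0$, let
\begin{equation}\label{prior}
\pi_a(\theta)\propto\pi_\St(\theta)\int_0^\infty s^{a-1}(1+s)^{-\nu}
e^{-s\|\theta\|^2/2}\rd s,\qquad \nu=a+1+\frac p2-d.
\end{equation}
The second factor is not a pure power, but it is asymptotic to a multiple of
$\|\theta\|^{-2a}$ at infinity. We show in Section \ref{sec:prior} that, for a
suitable constant in \eqref{prior}, the marginal density is
\begin{equation}\label{marginal}
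f_a(x)=\int_0^1t^{a-1}e^{-tw/2}\prod_{b=1}^BF_b(t)\,\rd t,\qquad
F_b(t)=\int_0^{1-t}u^{r_b-1}e^{-uw_b/2}\rd u.
\end{equation}
Let $\av{\cdot}$ denote the average over $t$ with weight proportional to the
integrand of $f_a(x)$. With $\phi_{\St,0}=0$, the $b$th block of the generalized
Bayes estimator $\hat\theta_a(x)=x+\nabla\log f_a(x)$ is
\begin{equation}\label{estimator}
\Bigl(1-\av{t}-\frac{\av{\phi_{\St,b}((1-t)w_b)}}{w_b}\Bigr)x_b .
\end{equation}
The multiplier in \eqref{estimator} is smooth and lies in $(0,1)$. Whatever the
number of blocks, it requires only one-dimensional integration of incomplete
gamma functions. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume $d\geq3$ and $d/2-1\leq a\leq d-2$. Then $\hat\theta_a$ is admissible, and
\begin{equation*}
R(\theta,\hat\theta_a)<R(\theta,\hat\theta_\St)\leq R(\theta,\hat\theta_\JS)
\quad\text{for all }\theta\in\mathbb{R}^p.
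\end{equation*}
The prior $\pi_a$ is proper if $a>d/2$, a choice which is available when
$d\geq5$.
\end{theorem}

Thus the block estimator behaves as the usual estimator does in dimension $d$.
The range of $a$ is the one found for the usual estimator by
\cite{Strawderman-1971} and \cite{Berger-1976}, whose priors correspond to
$B=0$ in \eqref{prior}. The next result singles out the tuning-free choice
$a=d/2-1$. Define the asymptotic risk gain by
\begin{equation*}
\gamma(\delta)=\liminf_{\|\theta\|\to\infty}\|\theta\|^2
\{R(\theta,\hat\theta_\St)-R(\theta,\delta)\}.
\end{equation*}

\begin{theorem}\label{thm:gain}
Assume $d\geq3$. Every estimator $\delta$ dominating $\hat\theta_\St$ satisfies
$\gamma(\delta)\leq(d-2)^2$, and equality holds for $\hat\theta_{d/2-1}$.
\end{theorem}

We turn to the risk near the origin. The risk of the ideal blockwise linear
estimator is
\begin{equation*}
I(\theta)=\sum_{b=0}^B\frac{p_b\|\theta_b\|^2}{p_b+\|\theta_b\|^2}
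=\|\theta\|^2-Q(\theta),\qquad
Q(\theta)=\sum_{b=0}^B\frac{\|\theta_b\|^4}{p_b+\|\theta_b\|^2},
\end{equation*}
where an empty block contributes zero. The theory of block shrinkage rests on
the oracle inequality
\begin{equation}\label{oracle}
R(\theta,\hat\theta_\JS)\leq I(\theta)+d;
\end{equation}
see \cite{Johnstone-2019}. Its remainder grows with the number of blocks, and so
do the actual risks. At $\theta=0$ the risks of $\hat\theta_\JS$ and
$\hat\theta_\St$ equal $d$, and that of $\hat\theta_\JS^+$ is
$p_0+2\sum_{b\geq1}\Pr(\chi^2_{p_b}>p_b-2)>d/2$. When $d/p$ is small, neither
the correction of Brown and Zhao nor $\hat\theta_a$ removes an appreciable
fraction of this risk, since they move the estimate by only $O(d/\|X\|)$.
Nevertheless all but a constant can be removed, without loss at any $\theta$, by
shrinking the block estimate according to its own norm.

\begin{theorem}\label{thm:two}
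Assume $d\geq5$ and $0<m\leq\infty$. Let either
\begin{equation*}
\delta=\hat\theta_\St,\ \ D=d,\qquad\text{or}\qquad
\delta=\hat\theta_\JS^+,\ \ D=p_0+2\,\#\{b\geq1:\|X_b\|^2>p_b-2\},
\end{equation*}
and let $k=\max(D-4,0)$. Then the estimator
\begin{equation}\label{two}
\delta_m(X)=\frac{1}{[m+1]_{k/\|\delta(X)\|^2}}\,\delta(X)
\end{equation}
has smaller risk than $\delta$ at every $\theta$, and
\begin{equation}\label{oracle2}
R(\theta,\delta_m)\leq I(\theta)+\frac{d\,Q(\theta)}{d+Q(\theta)}
+8+\frac{2d}{(m+1)^2}.
\end{equation}
Here $1/[\infty]_q=\max(1-q,0)$, and $\delta_m=0$ when $\delta=0$.
\end{theorem}

With $m=\sqrt d$, the risk at the origin is less than $10$ for all numbers and
sizes of blocks. For finite $m$, the estimator \eqref{two} creates no new zero
blocks, so for $\delta=\hat\theta_\St$ it almost surely has none. The two
constructions serve different purposes. We do not claim that \eqref{two} is
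admissible, or that $\hat\theta_a$ dominates $\hat\theta_\JS^+$.

The proofs start from an expression of the risk in which the square of the
shrinkage term has been eliminated. This device was used by
\cite{Hartigan-2004} for uniform priors on convex sets. A James--Stein constant
determined by the number of active components, as in the second case of Theorem
\ref{thm:two}, was used by \cite{Sengupta-Sen-1991} for a mean restricted to an
orthant.

In the wavelet application which motivated \cite{Maruyama-Takemura-2026}, there
are in addition infinitely many high-frequency coefficients, all estimated by
zero. Admissibility holds in this model too. The prior \eqref{prior} also gives
an exact improvement in the prediction problem, which
\cite{Matsuda-Komaki-Strawderman-2023} treated asymptotically.

\begin{corollary}\label{cor}
Let $d$ and $a$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
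\item\label{cor-1} Suppose that $Y_i\sim\mathcal{N}(\xi_i,1)$, $i=1,2,\dots$,
are also observed, independently of each other and of $X$, with $\xi\in\ell^2$.
Under total squared error, $(\hat\theta_a(X),0)$ is an admissible estimator of
$(\theta,\xi)$ and dominates $(\hat\theta_\JS(X),0)$.
\item\label{cor-2} For an independent future observation from
$\mathcal{N}_p(\theta,\sigma^2I_p)$, the Bayesian predictive density under
$\pi_a$ has smaller Kullback--Leibler risk than that under $\pi_\St$, for all
$\theta$ and all $\sigma^2>0$.
\end{enumerate}
\end{corollary}

By Part \ref{cor-1}, every adaptation result deduced from \eqref{oracle} holds
for an explicit admissible estimator. An example is sharp asymptotic minimaxity
over Sobolev ellipsoids for suitable blocks; see \cite{Johnstone-2019}.

\section{Proof}
\label{sec:proof}
\subsection{Re-expression of the risk}
Let $\delta$ be locally Lipschitz, with $\delta$ and its first derivatives of at
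most polynomial growth, and put
\begin{equation*}
D_\delta(x)=\dv\delta(x)+\delta(x)^\top\{\delta(x)-x\}.
\end{equation*}
The identity of \cite{Stein-1981} gives
\begin{equation}\label{stein}
\EE_\theta[\delta^\top(\delta-\theta)]=\EE_\theta[D_\delta],
\end{equation}
and hence
\begin{equation}\label{risk}
R(\theta,\delta)=\EE_\theta[D_\delta]+\|\theta\|^2-\theta^\top\EE_\theta[\delta].
\end{equation}
If $\delta=x+\nabla\log f$, the terms in $\|\nabla f\|^2/f^2$ cancel and
\begin{equation}\label{D.f}
D_\delta=p+\frac{\Delta f+x^\top\nabla f}{f}.
\end{equation}
The numerator is linear in $f$, which makes \eqref{risk} convenient for mixtures.

\subsection{The prior and the posterior}
\label{sec:prior}
For use in Corollary \ref{cor}, we replace $t^{a-1}$ in \eqref{marginal} by
$t^{a-1}L(t)$, where $a>0$ and
\begin{equation}\label{L}
L\in C^1[0,1],\quad L>0,\quad
-tL'(t)/L(t)\text{ is non-negative and non-decreasing}.
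\end{equation}
Call the resulting function $f$, and let $\hat\theta=x+\nabla\log f$. Put
\begin{equation*}
u_0=0,\qquad\kappa_b=t+u_b,\qquad S=\sum_{b=0}^B\kappa_bw_b .
\end{equation*}
Then
\begin{equation}\label{joint}
f(x)=\int t^{a-1}L(t)\prod_{b=1}^Bu_b^{r_b-1}\,e^{-S/2}\,
\rd u_1\cdots\rd u_B\,\rd t,
\end{equation}
where the integral is over $0<t<1$ and $0<u_b<1-t$. From now on, $\av{\cdot}$
and $\Cov$ refer to the probability density of $(t,u_1,\dots,u_B)$ proportional
to this integrand. The $b$th block of $\hat\theta$ is $(1-\av{\kappa_b})x_b$.
As $0<\kappa_b<1$, these averages are bounded smooth functions of $x$ whose
gradients grow at most linearly, so Stein's identity applies to them.

Let $\mu_b(t)$ be the conditional mean of $u_b$ given $t$, with $\mu_0=0$. By
Part \ref{phi-3} of Lemma \ref{lem:phi} below,
$w_b\mu_b(t)=\phi_{\St,b}((1-t)w_b)$, which gives \eqref{estimator}. The
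estimator $\hat\theta_\St$ is obtained by fixing $t=0$, and its $b$th block is
$(1-\mu_b(0))x_b$.

To identify the prior, note that for $0<\kappa_b<1$ the function
$e^{-\kappa_bw_b/2}$ is the convolution of the standard normal density with
\begin{equation*}
(1-\kappa_b)^{-p_b/2}\exp\Bigl(-\frac{\kappa_b\|\theta_b\|^2}{2(1-\kappa_b)}\Bigr).
\end{equation*}
Let $s=t/(1-t)$. For $b\geq1$, the variable
\begin{equation*}
z=\frac{\kappa_b}{1-\kappa_b}-s=\frac{u_b}{(1-t)(1-t-u_b)}
\end{equation*}
ranges over $(0,\infty)$ and satisfies
$u_b^{r_b-1}(1-\kappa_b)^{-p_b/2}\rd u_b=\{(1-t)z\}^{r_b-1}\rd z$. Since
$\sum_{b\geq1}(r_b-1)-p_0/2=p/2-d$, integrating out these variables shows that
$f$ is the marginal density under the prior
\begin{equation}\label{prior.L}
H(\theta)\int_0^\infty s^{a-1}(1+s)^{-\nu}L\Bigl(\frac{s}{1+s}\Bigr)
e^{-s\|\theta\|^2/2}\rd s,\qquad
H(\theta)=\prod_{b=1}^B\frac{2^{r_b}\Gamma(r_b)}{\|\theta_b\|^{2r_b}}.
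\end{equation}
For $L=1$ this is \eqref{prior}, and we normalize $\pi_a$ accordingly.

\subsection{The risk difference}
By \eqref{D.f} and \eqref{joint},
\begin{equation}\label{D.1}
D_{\hat\theta}=p-\sum_{b=0}^B\av{p_b\kappa_b+\kappa_b(1-\kappa_b)w_b}.
\end{equation}
Let $b\geq1$. The function $u^{r_b}(1-t-u)e^{-uw_b/2}$ vanishes at $u=0$ and at
$u=1-t$. Integrating its derivative, we obtain
\begin{equation*}
\av{p_bu_b+u_b(1-\kappa_b)w_b}=(p_b-2)\av{1-t}.
\end{equation*}
Hence the $b$th term in \eqref{D.1} is $p_b-2+\av{t\{2+(1-\kappa_b)w_b\}}$. The
term with $b=0$ is $\av{t\{p_0+(1-\kappa_0)w_0\}}$. The same calculation is
valid with $t$ fixed at $0$, and therefore
\begin{equation}\label{D.2}
D_{\hat\theta}=d-\av{t(d+w-S)},\qquad D_{\hat\theta_\St}=d.
\end{equation}
By \eqref{risk} and \eqref{D.2}, we have
\begin{equation}\label{diff.1}
\begin{split}
R(\theta,\hat\theta_\St)-R(\theta,\hat\theta)
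&=\EE_\theta\bigl[\av{t(d+w-S)}-\av{t}\,\theta^\top X\bigr]\\
&\quad+\sum_{b=1}^B\EE_\theta\bigl[\av{\mu_b(0)-\mu_b(t)}\,\theta_b^\top X_b\bigr].
\end{split}
\end{equation}
The average $\av{\mu_b(0)-\mu_b(t)}$ depends only on the norms of the blocks,
and it is non-negative by Part \ref{phi-3} of Lemma \ref{lem:phi}. Thus the last
sum is non-negative by Part \ref{sign-1} of Lemma \ref{lem:sign}. Further
$x^\top\nabla\av{t}=-\Cov(t,S)$, so that Stein's identity gives
\begin{equation*}
\EE_\theta\bigl[\av{t}(w-\theta^\top X)\bigr]=\EE_\theta\bigl[p\av{t}-\Cov(t,S)\bigr].
\end{equation*}
Substituting this in \eqref{diff.1}, we get
\begin{equation}\label{diff.2}
R(\theta,\hat\theta_\St)-R(\theta,\hat\theta)\geq\EE_\theta[G(X)],\qquad
G=(p+d)\av{t}-\av{tS}-\Cov(t,S).
\end{equation}

\subsection{A lower bound of $G$}
The conditional mean of $S$ given $t$ is $tw+U(t)$, where
$U(t)=\sum_{b\geq1}\phi_{\St,b}((1-t)w_b)$. By Part \ref{phi-1} of Lemma
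\ref{lem:phi}, $U$ is non-increasing and $U\leq p-d$. Hence
$\av{tU}\leq(p-d)\av{t}$, and $\Cov(t,U)\leq0$ by the covariance inequality. It
follows that
\begin{equation}\label{G.1}
G\geq2d\av{t}-2w\av{t^2}+w\av{t}^2.
\end{equation}

The density of $t$ is proportional to $t^{a-1}e^{-tw/2}\ell(t)$, where
$\ell=L\prod_{b\geq1}F_b$ is absolutely continuous on $[0,1]$ and $\ell(1)=0$.
By \eqref{L} and Part \ref{phi-2} of Lemma \ref{lem:phi}, the function
$\Lambda(t)=-t\ell'(t)/\ell(t)$ is positive and increasing on $(0,1)$.
Integrating the derivative of $t^{a+j}e^{-tw/2}\ell(t)$ for $j=0$ and $j=1$, we
obtain
\begin{equation}\label{moments}
w\av{t}=2a-2\av{\Lambda},\qquad
w\av{t^2}=2(a+1)\av{t}-2\av{t\Lambda}.
\end{equation}
From \eqref{G.1}, \eqref{moments} and the covariance inequality
$\av{t\Lambda}\geq\av{t}\av{\Lambda}$, we have
\begin{equation*}
G\geq2(d-2-a)\av{t}+4\av{t\Lambda}-2\av{t}\av{\Lambda}>2(d-2-a)\av{t}.
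\end{equation*}
Consequently, for every $L$ satisfying \eqref{L} and every $\theta$,
\begin{equation}\label{diff.3}
R(\theta,\hat\theta_\St)-R(\theta,\hat\theta)>2(d-2-a)\,\EE_\theta[\av{t}].
\end{equation}
With $L=1$ and $a\leq d-2$, this proves the first inequality of Theorem
\ref{thm:main}. The second is the theorem of \cite{Kubokawa-1991}, that the rule
\eqref{phiS} dominates the James--Stein estimator, applied to each block.

\subsection{Admissibility}
We use the following result of \cite{Brown-1971}. A generalized Bayes estimator
with marginal density $f$ is admissible if $\|\nabla\log f\|$ is bounded and
\begin{equation}\label{brown}
\int_1^\infty\Bigl(\int_{\|x\|=\rho}f(x)\,\sigma(\rd x)\Bigr)^{-1}\rd\rho=\infty,
\end{equation}
where $\sigma$ is the surface measure. Spherical symmetry of $f$ is not required.

Let $L=1$. By $0<\kappa_b<1$, $U\leq p-d$ and \eqref{moments},
\begin{equation*}
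\|\nabla\log f_a\|^2=\sum_{b=0}^B\av{\kappa_b}^2w_b\leq\av{S}\leq2a+p-d.
\end{equation*}
Since $\prod_{b\geq1}F_b(t)\leq H(x)$, we also have
\begin{equation}\label{Ha}
f_a(x)\leq\frac{H(x)}{a},\qquad
f_a(x)\leq H_a(x):=\frac{2^a\Gamma(a)}{\|x\|^{2a}}H(x).
\end{equation}
The function $H$ is locally integrable and homogeneous of degree $d-p$. Hence
the integral of $H_a$ over the sphere of radius $\rho$ is a finite constant
times $\rho^{d-1-2a}$. Thus \eqref{brown} holds for $a\geq d/2-1$. For $a>d/2$,
\eqref{Ha} shows that $f_a$ is integrable, so that $\pi_a$ is proper. This
completes the proof of Theorem \ref{thm:main}.

\subsection{The asymptotic risk gain}
Again let $L=1$. By Part \ref{phi-2} of Lemma \ref{lem:phi},
\begin{equation*}
w\av{t}\geq\frac{w\int_0^1t^a(1-t)^{(p-d)/2}e^{-tw/2}\rd t}
{\int_0^\infty t^{a-1}e^{-tw/2}\rd t}\longrightarrow2a\qquad(w\to\infty).
\end{equation*}
Hence \eqref{diff.3} and Fatou's lemma give
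$\gamma(\hat\theta_a)\geq4a(d-2-a)$, which equals $(d-2)^2$ at $a=d/2-1$.

For the upper bound, let $\delta$ dominate $\hat\theta_\St$, and write
$\Gamma_\delta(\theta)=R(\theta,\hat\theta_\St)-R(\theta,\delta)\geq0$. Suppose
that $\Gamma_\delta(\theta)\geq\gamma_0/\|\theta\|^2$ for $\|\theta\|\geq\rho_0$,
where $\gamma_0>0$ and $\rho_0\geq1$. It suffices to show that
$\gamma_0\leq(d-2)^2$.

Let $d/2-1<a\leq d/2$ and $0<\epsilon<1$. Restrict the mixture to $t>\epsilon$,
and mark the resulting quantities by a subscript $\epsilon$. The prior
$\pi_{a,\epsilon}$ has finite mass, because
$f_{a,\epsilon}\leq He^{-\epsilon w/2}/a$. Part \ref{phi-3} of Lemma
\ref{lem:phi} gives $0\leq t+\mu_b(t)-\mu_b(0)\leq t$, and hence
$\|\hat\theta_{a,\epsilon}-\hat\theta_\St\|^2\leq w\av{t}_\epsilon^2$. Since
$\hat\theta_{a,\epsilon}$ minimizes the Bayes risk, which is finite,
\begin{equation*}
\int\Gamma_\delta\,\pi_{a,\epsilon}\,\rd\theta
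\leq\int\|\hat\theta_\St-\hat\theta_{a,\epsilon}\|^2f_{a,\epsilon}\,\rd x
\leq\int w\av{t}_\epsilon^2f_{a,\epsilon}\,\rd x.
\end{equation*}
The last integrand is at most $w\av{t^2}f_a$. By \eqref{moments},
$w\av{t^2}\leq\min\{w,4a(a+1)/w\}$, so this bound is integrable by \eqref{Ha}.
Letting $\epsilon\downarrow0$ and using \eqref{moments} once more, we obtain
\begin{equation}\label{bayes}
\int\Gamma_\delta\,\pi_a\,\rd\theta\leq\int w\av{t}^2f_a\,\rd x
\leq\int\min\{w,4a^2/w\}f_a\,\rd x.
\end{equation}

Here $\nu\geq0$, so $(1+s)^{-\nu}\geq1-\nu s$, and \eqref{prior.L} gives
$\pi_a(\theta)\geq H_a(\theta)(1-2a\nu/\|\theta\|^2)$. As $a\downarrow d/2-1$,
\begin{equation*}
T_a:=\int_{\|x\|\geq\rho_0}\frac{H_a(x)}{\|x\|^2}\rd x\to\infty,\qquad
\int_{\|x\|\geq\rho_0}\frac{H_a(x)}{\|x\|^4}\rd x=O(1).
\end{equation*}
Therefore \eqref{Ha} and \eqref{bayes} yield $\gamma_0T_a\leq4a^2T_a+O(1)$.
Dividing by $T_a$, we get $\gamma_0\leq(d-2)^2$, which completes the proof of
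Theorem \ref{thm:gain}.

\subsection{The two-stage estimator}
In both cases of Theorem \ref{thm:two}, the $b$th block of $\delta$ is
$c_b(w_b)x_b$, with $c_0=1$ and $c_b(z)=1-\phi_b(z)/z\in[0,1]$. Both $c_b$ and
$\phi_b$ are non-decreasing, by Lemma \ref{lem:phi} in the case of
$\hat\theta_\St$. With $\phi_0=0$, the radial derivative of the $b$th block thus
satisfies, almost everywhere,
\begin{equation*}
0\leq c_b+2w_bc_b'=2-c_b-2\phi_b'\leq2.
\end{equation*}
Hence $\delta$ is Lipschitz, and $V=\|\delta\|^2$ satisfies
\begin{equation}\label{V}
0\leq\delta^\top\nabla V=2\sum_{b=0}^B(c_b+2w_bc_b')c_b^2w_b\leq4V.
\end{equation}

We also have $D_\delta=D$ almost everywhere. For $\hat\theta_\St$ this is
\eqref{D.2}. For $\hat\theta_\JS^+$, block $b\geq1$ contributes
$p_bc_b+2w_bc_b'-w_bc_b(1-c_b)$, which equals $2$ if $w_b>p_b-2$ and $0$ if
$w_b<p_b-2$, while block $0$ contributes $p_0$.

Write $\delta_m=(1-g)\delta$, where $g=g_k(V)$ is defined in Lemma \ref{lem:q}
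below and $g_0=0$. For fixed $k$, Part \ref{q-1} of that lemma shows that
$y\mapsto g_k(\|y\|^2)y$ is Lipschitz with constant one. In the second case $k$
jumps when $w_b$ crosses $p_b-2$. However, the $b$th block of $\delta$ vanishes
for $w_b\leq p_b-2$, so the $b$th block of $g\delta$ is unchanged if block $b$
is always counted in $D$. In both cases, therefore, each coordinate of $g\delta$
is uniformly Lipschitz in the corresponding coordinate of $x$, and Stein's
identity applies. By \eqref{V} and Part \ref{q-1} of Lemma \ref{lem:q},
\begin{equation*}
\EE_\theta[g\,\delta^\top(\delta-\theta)]
=\EE_\theta[gD+g_k'(V)\,\delta^\top\nabla V]
\geq\EE_\theta[g(D-4)]=\EE_\theta[kg].
\end{equation*}
It follows that
\begin{equation}\label{diff.4}
R(\theta,\delta)-R(\theta,\delta_m)\geq\EE_\theta[2kg-Vg^2]\geq\EE_\theta[kg]>0,
\end{equation}
where we used $Vg\leq k$ and the fact that $k>0$ with positive probability.

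For \eqref{oracle2}, put $\bar D=\EE_\theta[D]\in(0,d]$ and
$A=\theta^\top\EE_\theta[\delta]$. Since $\phi_b\leq p_b-2$, the two parts of
Lemma \ref{lem:sign} give
$A\geq\theta^\top\EE_\theta[\hat\theta_\JS]\geq Q(\theta)$. By \eqref{stein} and
\eqref{risk},
\begin{equation*}
\EE_\theta[V]=\bar D+A,\qquad R(\theta,\delta)=\bar D+\|\theta\|^2-A.
\end{equation*}
Apply Part \ref{q-2} of Lemma \ref{lem:q} in \eqref{diff.4} with
$\tau=\bar D/(\bar D+A)$; that inequality is trivially true for $k=0$. As
$\EE_\theta[k]\geq\bar D-4$, we obtain
\begin{align*}
R(\theta,\delta_m)
&\leq\bar D+\|\theta\|^2-A-2\tau(\bar D-4)+\tau^2(\bar D+A)+\frac{2d}{(m+1)^2}\\
&\leq\|\theta\|^2-\frac{A^2}{\bar D+A}+8+\frac{2d}{(m+1)^2}.
\end{align*}
Finally $A^2/(\bar D+A)\geq Q^2/(d+Q)=Q-dQ/(d+Q)$. This completes the proof of
Theorem \ref{thm:two}.

\subsection{The sequence model and prediction}
The dominance in Part \ref{cor-1} of Corollary \ref{cor} is immediate. Suppose
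that the risk of $(\delta(X,Y),\eta(X,Y))$ is nowhere larger than that of
$(\hat\theta_a(X),0)$. Let $\bar\delta(x)$ be the mean of
$\{\delta(x,Y)+\hat\theta_a(x)\}/2$ over $Y$ when $\xi=0$. Jensen's inequality
and the parallelogram law give, for all $\theta$,
\begin{equation*}
R(\theta,\bar\delta)\leq R(\theta,\hat\theta_a)
-\tfrac14\EE_{\theta,0}[\|\delta-\hat\theta_a\|^2]
-\tfrac12\EE_{\theta,0}[\|\eta\|^2].
\end{equation*}
Since $\hat\theta_a$ is admissible, $\delta=\hat\theta_a$ and $\eta=0$ almost
surely when $\xi=0$. The laws of $(X,Y)$ for
$(\theta,\xi)\in\mathbb{R}^p\times\ell^2$ are mutually absolutely continuous, so
the same holds at every parameter value. This proves Part \ref{cor-1}.

For Part \ref{cor-2}, let $R_v(\theta,\pi)$ be the quadratic risk of the
posterior mean under $\pi$ when $X\sim\mathcal{N}_p(\theta,vI_p)$. For two
priors $\pi$ and $\pi'$ with everywhere finite marginals, Theorem 1 of
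\cite{Brown-George-Xu-2008} expresses the difference of the Kullback--Leibler
risks of their predictive densities as
\begin{equation*}
\frac12\int_{\sigma^2/(1+\sigma^2)}^1
\frac{R_v(\theta,\pi)-R_v(\theta,\pi')}{v^2}\rd v.
\end{equation*}
Fix $0<v\leq1$ and divide $X$ and $\theta$ by $\sqrt v$. Up to constant factors,
$\pi_\St$ is unchanged and $\pi_a$ becomes \eqref{prior.L} with
$L(t)=\{v+(1-v)t\}^{-\nu}$. Since $\nu\geq0$ and
\begin{equation*}
-\frac{tL'(t)}{L(t)}=\frac{\nu(1-v)t}{v+(1-v)t},
\end{equation*}
condition \eqref{L} holds. Then \eqref{diff.3} gives
$R_v(\theta,\pi_\St)>R_v(\theta,\pi_a)$, which proves Part \ref{cor-2}.

\subsection{Lemmas}
\begin{lemma}\label{lem:phi}
Let $b\geq1$ and $0\leq t<1$.
\begin{enumerate}
\item\label{phi-1} $\phi_{\St,b}(z)$ is increasing with values in $[0,p_b-2)$,
and $\phi_{\St,b}(z)/z$ is decreasing with values in $(0,1)$.
\item\label{phi-2} $-F_b'(t)/F_b(t)$ is positive and increasing in $t$, and
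$(1-t)^{r_b}\leq F_b(t)/F_b(0)\leq1$.
\item\label{phi-3} $w_b\mu_b(t)=\phi_{\St,b}((1-t)w_b)$ and
$0\leq\mu_b(0)-\mu_b(t)\leq t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $c=1-t$ and $K(z)=\int_0^1u^{r_b-1}e^{(1-u)z/2}\rd u$. The function $K$ is
positive and increasing.

Part \ref{phi-1}: Integration by parts in \eqref{phiS} gives
$\phi_{\St,b}(z)=p_b-2-2/K(z)$, and the first claim follows. The ratio
$h(z)=\phi_{\St,b}(z)/z$ is the mean of the density proportional to
$u^{r_b-1}e^{-uz/2}$ on $(0,1)$, and $-2h'(z)$ is its variance.

Part \ref{phi-2}: Rescaling $u$ by $c$, we have
\begin{equation*}
F_b(t)=c^{r_b}\int_0^1u^{r_b-1}e^{-cuw_b/2}\rd u=c^{r_b}e^{-cw_b/2}K(cw_b).
\end{equation*}
The first expression is at least $c^{r_b}F_b(0)$, and $F_b$ is decreasing. The
second gives $-F_b'(t)/F_b(t)=1/\{cK(cw_b)\}$, which is decreasing in $c$.

Part \ref{phi-3}: The same rescaling gives $\mu_b(t)=c\,h(cw_b)$, which is the
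stated identity. By Part \ref{phi-1}, this is increasing in $c$, and it is at
least $c\,h(w_b)\geq\mu_b(0)-t$.
\end{proof}

\begin{lemma}\label{lem:sign}
\begin{enumerate}
\item\label{sign-1} If $\psi\geq0$ is a function of $(w_0,\dots,w_B)$ and
$\psi\,\theta_b^\top X_b$ is integrable, then
$\EE_\theta[\psi\,\theta_b^\top X_b]\geq0$.
\item\label{sign-2} $\theta^\top\EE_\theta[\hat\theta_\JS]\geq Q(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part \ref{sign-1}: The density of $X$ is $\exp(\theta_b^\top x_b)$ times a
positive function which is even in $x_b$. Averaging over $x_b$ and $-x_b$
replaces $\theta_b^\top x_b\exp(\theta_b^\top x_b)$ by
$\theta_b^\top x_b\sinh(\theta_b^\top x_b)\geq0$.

Part \ref{sign-2}: Block $0$ contributes $\|\theta_0\|^2$, which is at least its
term in $Q(\theta)$. For $b\geq1$, put $\lambda=\|\theta_b\|^2$ and $n=p_b-2$,
and let $N$ be Poisson with mean $\lambda/2$. By Stein's identity and Jensen's
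inequality,
\begin{equation*}
\EE_\theta\Bigl[\frac{\theta_b^\top X_b}{\|X_b\|^2}\Bigr]
=1-\EE_\theta\Bigl[\frac{n}{\|X_b\|^2}\Bigr]
=1-\EE\Bigl[\frac{n}{n+2N}\Bigr]\leq\frac{\lambda}{n+\lambda}.
\end{equation*}
Thus block $b$ contributes at least
$\lambda-n\lambda/(n+\lambda)\geq\lambda^2/(p_b+\lambda)$.
\end{proof}

\begin{lemma}\label{lem:q}
For $k>0$, $V>0$ and $0<m\leq\infty$, let $g_k(V)=1-1/[m+1]_{k/V}$.
\begin{enumerate}
\item\label{q-1} $0<g_k\leq1$, $Vg_k\leq k$, and $-g_k\leq Vg_k'\leq0$ almost
everywhere.
\item\label{q-2} For $0\leq\tau\leq1$,
$\ 2kg_k-Vg_k^2\geq2k\tau-V\tau^2-2k/(m+1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $m=\infty$ we have $g_k=\min(1,k/V)$, which maximizes $2k\tau-V\tau^2$ over
$\tau\in[0,1]$, and both parts are clear. Let $n=m+1<\infty$ and $y=V/k$. We use
the following facts from \cite{Maruyama-Takemura-2026}:
\begin{equation}\label{q.facts}
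Vg_k(V)=k\Bigl(1-\frac1{[n]_y}\Bigr),\qquad
[n]_q=n\int_0^1(1-s+sq)^{n-1}\rd s\geq nq^{(n-1)/2}.
\end{equation}
The equalities are checked directly, and the inequality amounts to
$\sinh(nz)\geq n\sinh z$ for $z\geq0$.

Part \ref{q-1}: By \eqref{q.facts}, $[n]_q$ is increasing in $q$ with $[n]_0=1$.
Hence $g_k$ is decreasing with values in $(0,1)$, while $Vg_k$ is increasing and
less than $k$.

Part \ref{q-2}: By \eqref{q.facts}, $2kg_k-Vg_k^2=(k/y)(1-[n]_y^{-2})$. If
$y\geq1$, the maximum of $2k\tau-V\tau^2$ is $k/y$, which exceeds this by
$k/(y[n]_y^2)\leq k/n^2$. If $y<1$, the maximum is $(k/y)\{1-(1-y)^2\}$, and the
excess is
\begin{equation*}
\frac ky\,\frac{1-(1-y^n)^2}{[n]_y^2}\leq\frac{2ky^{n-1}}{[n]_y^2}
\leq\frac{2k}{n^2}.\qedhere
\end{equation*}
\end{proof}

\end{document}
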